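# A Short Primal Proof of the Li–Chen–Low Exactness Condition for OPF in Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Chen and Low gave a condition on network data under which the second-order cone relaxation of optimal power flow (OPF) is exact. Their theorem concerns radial networks with positive resistances and reactances, positive lower bounds but no upper bounds on voltages, and an objective equal to line loss plus a cost of consumption and generation. We prove the full theorem by one explicit linear perturbation. The argument applies directly to trees and needs no Lagrange multipliers, matrix products or convexity assumptions.

## I. INTRODUCTION

The branch flow model of Baran and Wu [2] describes a radial network by linear equations and one quadratic equality per line. Weakening these equalities to inequalities gives a second-order cone relaxation of OPF [3], [4]; see [5] for an earlier conic formulation. The relaxation is called exact if each of its optimal solutions also solves OPF. Exactness is proved in [3], [4] when loads have no upper bounds. Li, Chen and Low [1, Theorem 4] allow such bounds and omit the upper bounds on voltages instead. They obtain a sufficient condition that can be checked before any optimization.

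The only proof of their theorem that we know is the original one, which works with the dual problem. It writes four families of stationarity equations, signs the voltage multipliers by induction, and eliminates the power balance multipliers. It then rearranges double sums and reaches a contradiction in each of two cases. This is carried out on a line network, and the extension to trees is sketched.

Later work gives other conditions. The closest is that of Gan, Li, Topcu and Low [6], surveyed in [7]. Their proof is primal: it recomputes currents by a nonlinear recursion towards the substation and controls the result through products of $2\times2$ matrices. Their condition does not contain that of [1], as Section IV shows. Huang et al. [8] use monotone sequences to treat reverse flows that are only real or only reactive. Dai [9] recasts the arguments of [4] and [6] as sign tests on multipliers, using the implicit function theorem and inverse sensitivity matrices.

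In this paper we prove the theorem of [1] as follows. If the relaxed constraint on a line is slack, we lower the squared current there and *raise it by one common amount on every upstream line*. The loss falls and no voltage falls. The hypothesis of the theorem keeps the upstream constraints satisfied, as one sees by expanding a square.

Several ingredients come from earlier work. Improving a point that has a slack line is the strategy of [3], [4], [6]. The comparison of voltages through the flows at both ends of a line appears in [6], and the bounds by lossless flows appear in [1], [6]. Our perturbation is the primal counterpart of the weights with which [1] combines its equations (27) and (28). Our contribution is to use these weights as changes in the squared currents, which removes the need for both the dual calculation and the nonlinear recursion.

Section II sets up the model, and Section III contains the whole proof. Section IV works through a three-bus example.

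## II. PROBLEM FORMULATION

### A. Branch flow model for radial networks

Let $(N,E)$ be a tree on $N=\{0,1,\dots,n\}$, with every line directed away from the substation, bus $0$. Table I lists the notation. For complex numbers $a,b$, we write $a\ge b$ if the inequality holds for both real and imaginary parts, and we put
$$\langle a,b\rangle:=\operatorname{Re}a\operatorname{Re}b+\operatorname{Im}a\operatorname{Im}b .$$

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $v_i$ | squared voltage magnitude at bus $i$ |
| $s_i$ | complex consumption minus generation at bus $i$ |
| $z_{ij}=r_{ij}+\mathbf{i}x_{ij}$ | impedance of line $(i,j)$ |
| $\ell_{ij}$ | squared current magnitude on $(i,j)$ |
| $S_{ij}=P_{ij}+\mathbf{i}Q_{ij}$ | power sent into $(i,j)$ at bus $i$ |
| $T_{ij}:=S_{ij}-z_{ij}\ell_{ij}$ | power received from $(i,j)$ at bus $j$ |
| $\mathcal P_k$ | set of lines on the path from $0$ to $k$ |
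| $Z_{i,k}=R_{i,k}+\mathbf{i}X_{i,k}$ | total impedance of the path from $i$ to $k$, with $Z_{k,k}=0$ |
| $D(j)$ | bus $j$ together with its descendants |

The value $v_0>0$ is fixed, and $r_{ij},x_{ij}>0$ on every line. The latter assumption is implicit in [1], whose conditions divide by these numbers and whose proof uses their signs. The branch flow equations are, for every $(i,j)\in E$,
$$T_{ij}=s_j+\sum_{h:(j,h)\in E}S_{jh},\tag{1}$$
$$v_i-v_j=\langle z_{ij},\,S_{ij}+T_{ij}\rangle,\tag{2}$$
$$v_i\ell_{ij}=|S_{ij}|^2.\tag{3}$$
The right side of (2) equals $2(r_{ij}P_{ij}+x_{ij}Q_{ij})-|z_{ij}|^2\ell_{ij}$, so these are equations (1)–(4) of [1].

### B. Optimal power flow

Let $u=(p^c,q^c,p^g,q^g)$ collect the real and reactive consumption and generation at buses $1,\dots,n$, so that $s_i=(p_i^c-p_i^g)+\mathbf{i}(q_i^c-q_i^g)$. We require $u\in U$, where $U$ is any set on which
$$p_i^c\ge\underline p_i^c,\quad q_i^c\ge\underline q_i^c,\quad p_i^g\le\overline p_i^g,\quad q_i^g\le\overline q_i^g,\qquad i=1,\dots,n.\tag{4}$$
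Voltages are constrained only from below:
$$v_i\ge\underline v_i,\qquad i=1,\dots,n,\tag{5}$$
where $\underline v_i>0$. We set $\underline v_0:=v_0$. For an arbitrary function $F:U\to\mathbb R$, the problem is

**OPF:**
$$\min_{S,\ell,v,u}\ F(u)+\sum_{(i,j)\in E}r_{ij}\ell_{ij}\qquad\text{s.t. (1), (2), (3), (5)},\ u\in U.$$

The problem in [1] is the special case in which $F$ is generation cost minus user utility, and $U$ is given by box constraints and convex inequalities.

## III. EXACT RELAXATION

### A. Second-order cone relaxation

The relaxed problem **ROPF** is OPF with (3) replaced by
$$v_i\ell_{ij}\ge|S_{ij}|^2,\qquad(i,j)\in E.\tag{6}$$
Call a line *tight* if equality holds in (6), and *slack* otherwise. The two problems have the same objective, and every feasible point of OPF is feasible for ROPF. Hence an optimal solution of ROPF with all lines tight is optimal for OPF.

### B. Sufficient condition for exact relaxation

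*1) Line networks:* A single feeder shows where the condition comes from; this paragraph is only motivation. Keep the loads fixed, lower $\ell_{kl}$ by $\varepsilon t$, and raise $\ell$ by $\varepsilon$ on each line between $0$ and $k$. The power sent from an upstream bus $i$ then falls by the net loss saved beyond $i$, namely $\varepsilon(tz_{kl}-Z_{i,k})$. We want these savings to be nonnegative, in both real and reactive power, all the way to the substation. The two cases in [1] correspond to which of the two requirements needs the larger $t$.

*2) General radial networks:* Fix a line $(k,l)\in E$. For each bus $i$ on the path from $0$ to $k$, define
$$d_i(t):=tz_{kl}-Z_{i,k},\qquad t_{kl}:=\max\left\{\frac{R_{0,k}}{r_{kl}},\frac{X_{0,k}}{x_{kl}}\right\}.\tag{7}$$
Since $t_{kl}z_{kl}\ge Z_{0,k}\ge Z_{i,k}$, we have
$$d_i(t)\ge0\qquad\text{whenever }t\ge t_{kl}.\tag{8}$$

**Lemma 1.** *Let $(S,\ell,v,u)$ be optimal for ROPF. The line $(k,l)$ is tight if*
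$$v_i+2\langle S_{ij},d_i(t_{kl})\rangle>0\qquad\text{for all }(i,j)\in\mathcal P_k.\tag{9}$$

*Proof.* Suppose that $(k,l)$ is slack. The finitely many inequalities (9) are strict, so they remain true with some $t>t_{kl}$ in place of $t_{kl}$. (If $k=0$, any $t>0$ will do.) Write $d_i=d_i(t)$. For small $\varepsilon>0$, set
$$\begin{aligned}
\ell'_{kl}&=\ell_{kl}-\varepsilon t,\\
\ell'_{ij}&=\ell_{ij}+\varepsilon &&\text{for }(i,j)\in\mathcal P_k,\\
S'_{ij}&=S_{ij}-\varepsilon d_i &&\text{for }(i,j)\in\mathcal P_l=\mathcal P_k\cup\{(k,l)\}.
\end{aligned}\tag{10}$$
Keep $u$ and all other entries of $S$ and $\ell$. Since the network is a tree, (2) and $v'_0=v_0$ define new voltages $v'$. We check that the new point is feasible and has a lower cost.

*Power balance.* On $\mathcal P_k$ we have $d_i+z_{ij}=d_j$, so $T'_{ij}=T_{ij}-\varepsilon d_j$. Every other received power is unchanged, including $T_{kl}$, because $d_k=tz_{kl}$. Thus both sides of (1) fall by $\varepsilon d_j$ when $(i,j)\in\mathcal P_k$, and neither side changes otherwise.

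*Voltages.* By (8), $S'\le S$ and $T'\le T$ on every line. No voltage drop in (2) increases, so $v'\ge v$ and (5) holds.

*Cone constraints.* It suffices to show that $v_i\ell'_{ij}\ge|S'_{ij}|^2$, since this forces $\ell'_{ij}\ge0$, and $v'_i\ge v_i$. Off $\mathcal P_l$ this inequality is unchanged. On the slack line $(k,l)$ it holds for small $\varepsilon$ by continuity. On $\mathcal P_k$,
$$v_i\ell'_{ij}-|S'_{ij}|^2=\big(v_i\ell_{ij}-|S_{ij}|^2\big)+\varepsilon\big(v_i+2\langle S_{ij},d_i\rangle\big)-\varepsilon^2|d_i|^2 .$$
The first bracket is nonnegative and the second is positive, so the right side is positive for small $\varepsilon$.

*Cost.* The objective changes by $\varepsilon(R_{0,k}-tr_{kl})$, which is negative because $t>t_{kl}$. This contradicts optimality. $\square$

To obtain a condition on the data alone, we replace the voltages and flows in (9) by lower bounds. Define
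$$\underline P_j^{nom}:=\sum_{h\in D(j)}(\underline p_h^c-\overline p_h^g),\qquad \underline Q_j^{nom}:=\sum_{h\in D(j)}(\underline q_h^c-\overline q_h^g),$$
and $\underline S_j:=\underline P_j^{nom}+\mathbf{i}\underline Q_j^{nom}$.

**Theorem 2** (Li, Chen and Low [1, Theorem 4]). *In the setting of Section II, suppose that the following holds for every $(k,l)\in E$ and every $(i,j)\in\mathcal P_k$. If $r_{kl}/x_{kl}\ge R_{0,k}/X_{0,k}$, then*
$$\underline v_i+2\underline P_j^{nom}\left(\frac{r_{kl}}{x_{kl}}X_{0,k}-R_{i,k}\right)+2\underline Q_j^{nom}X_{0,i}>0,\tag{11}$$
*and if $r_{kl}/x_{kl}<R_{0,k}/X_{0,k}$, then*
$$\underline v_i+2\underline P_j^{nom}R_{0,i}+2\underline Q_j^{nom}\left(\frac{x_{kl}}{r_{kl}}R_{0,k}-X_{i,k}\right)>0.\tag{12}$$
*Then every optimal solution of ROPF is optimal for OPF. In addition, with or without (11)–(12), every feasible point of ROPF satisfies*
$$v_m\le v_0-2\sum_{(i,j)\in\mathcal P_m}\left(r_{ij}\underline P_j^{nom}+x_{ij}\underline Q_j^{nom}\right),\qquad m=1,\dots,n.\tag{13}$$

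*Proof.* At any feasible point, $\ell\ge0$ by (5) and (6). Summing (1) over the buses of $D(j)$ and using (4) gives
$$S_{ij}\ \ge\ T_{ij}=\sum_{h\in D(j)}s_h+\sum_{(g,h)\in E:\ g\in D(j)}z_{gh}\ell_{gh}\ \ge\ \underline S_j.\tag{14}$$
Hence, by (2),
$$v_i-v_j\ge2\langle z_{ij},T_{ij}\rangle\ge2\langle z_{ij},\underline S_j\rangle.\tag{15}$$
Summing (15) over $\mathcal P_m$ proves (13).

Now take an optimal solution and a line $(k,l)$. For $(i,j)\in\mathcal P_k$, inequalities (5), (8) and (14) give
$$v_i+2\langle S_{ij},d_i(t_{kl})\rangle\ \ge\ \underline v_i+2\langle\underline S_j,d_i(t_{kl})\rangle .$$
In the first case of the hypothesis, $t_{kl}=X_{0,k}/x_{kl}$ and the right side is the expression in (11). In the second, $t_{kl}=R_{0,k}/r_{kl}$ and it is the expression in (12). So (9) holds, and every line is tight by Lemma 1. $\square$

This also proves the other results of [1]. Its Lemma 3 consists of our Lemma 1, applied to every line, and the first inequality in (15), summed along a path. Its Lemma 1 and Theorem 2 are the special cases for a line network.

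**Remark 1.** A footnote in [1] allows an additional cost $C_0(P_0)$ on the substation power $P_0:=\sum_{(0,j)\in E}P_{0j}$. The perturbation (10) lowers $P_0$ and the line loss by the same amount, $\varepsilon\operatorname{Re}d_0>0$. Both results therefore hold, with the same proofs, if $P_0+C_0(P_0)$ is strictly increasing over the feasible values of $P_0$. This includes every nondecreasing $C_0$.

Some restriction on $C_0$ is necessary, although the footnote states none. Take one line, zero load, $\underline v_1<v_0$ and $C_0(P_0)=-2P_0$. Conditions (11)–(12) are vacuous, and ROPF maximizes $\ell_{01}$. Its optimum has $\ell_{01}=(v_0-\underline v_1)/|z_{01}|^2$, so $v_0\ell_{01}-|S_{01}|^2=\underline v_1\ell_{01}>0$.

## IV. CASE STUDY

The following example can be checked by hand. Take the feeder $0\to1\to2$ with
$$v_0=1,\qquad\underline v_1=\underline v_2=0.81,\qquad z_{01}=0.1+0.1\mathbf{i},\qquad z_{12}=0.1+0.05\mathbf{i}.$$
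There are no loads. The only generator is at bus $2$, with $0\le p_2^g\le\overline p$ and $0\le q_2^g\le\overline q$.

### A. Verifying the sufficient condition

Only the line $(1,2)$ imposes a condition. Here $t_{12}=2$ and $d_0(t_{12})=0.1$, so (11) reads $1-0.2\,\overline p>0$. The relaxation is therefore exact for $\overline p<5$ and any $\overline q$.

On the same feeder, condition C1 of [6, Theorem 1] requires in particular that
$$x_{12}-\frac{2x_{01}}{\underline v_1}\,(r_{12}\overline p+x_{12}\overline q)>0,$$
that is, $2\overline p+\overline q<4.05$. For $(\overline p,\overline q)=(2,1)$, Theorem 2 applies and C1 fails. Thus Theorem 2 is not a special case of that result.

### B. One perturbation step

Let $(\overline p,\overline q)=(2,1)$ and $s_2=-1.3-0.2\mathbf{i}$. The middle column of Table II is a feasible point of ROPF at which $(0,1)$ is tight and $(1,2)$ is slack. Lowering $\ell_{12}$ with $\ell_{01}$ fixed would increase the reverse flow on $(0,1)$ and violate (6) there. This is why (10) raises the upstream current. The last column shows the result of that step.

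TABLE II: The perturbation (10) with $t=3$ and $\varepsilon=0.1$.

| Quantity | Before | After |
|---|---|---|
| $(\ell_{01},\ell_{12})$ | $(1,\ 2)$ | $(1.1,\ 1.7)$ |
| $S_{01}$ | $-1$ | $-1.02-0.005\mathbf{i}$ |
| $S_{12}$ | $-1.1-0.1\mathbf{i}$ | $-1.13-0.115\mathbf{i}$ |
| $(v_1,v_2)$ | $(1.22,\ 1.475)$ | $(1.227,\ 1.48575)$ |
| $v_0\ell_{01}-\lvert S_{01}\rvert^2$ | $0$ | $0.059575$ |
| $v_1\ell_{12}-\lvert S_{12}\rvert^2$ | $1.22$ | $0.795775$ |
| line loss | $0.30$ | $0.28$ |

## V. CONCLUSION

We have proved the exactness theorem of Li, Chen and Low, together with its voltage bound, for radial networks with positive resistances and reactances and no upper bounds on voltages. Their two conditions are one inequality, which guarantees that the perturbation (10) preserves the upstream cone constraints. The perturbation leaves consumption and generation unchanged, so the proof needs no smoothness or convexity of $F$ and $U$, and no constraint qualification.
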